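# On sharp last-iterate rates of Halpern-type algorithms for equilibrium and split equality problems in $p$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case residual of the $n$-th iterate of the Halpern-type Bregman algorithm of Mewomo and Ogbuisi, for nonincreasing anchor weights $\alpha_n$. For one equilibrium problem in $\ell_p$, $p>2$, we prove that this residual tends to zero if and only if $\alpha_n\to0$ and $\alpha_{n+\lfloor1/\alpha_n\rfloor}/\alpha_n\to1$. For $\alpha_n=\gamma(n+2)^{-a}$, $0<a\le1$, its exact order is $n^{-\min\{a,1-a\}/(p-1)}$. Thus the weights $2/(n+2)$, which give the optimal order $1/n$ in Hilbert spaces, give no rate at all in $\ell_p$. No nonincreasing sequence improves the order $n^{-1/(2p-2)}$ for all large $n$. The upper bounds hold in every $p$-uniformly convex and uniformly smooth space. When one scalar split equality constraint is added in $\ell_p$, with any constant step size, no nonincreasing null sequence of weights gives a uniform rate.

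*AMS Mathematics Subject Classification (2010):* 47J25; 47H05; 65K10; 90C25.

*Key words and phrases:* Halpern iteration; Bregman distance; equilibrium problem; split equality problem; asymptotic regularity; lower bound.

## 1. Introduction

Let $p\ge2$ and $\frac1p+\frac1q=1$. Let $E$ be a real Banach space which is $p$-uniformly convex and uniformly smooth. We write $J:E\to E^*$ for the derivative of $\frac1p\|\cdot\|^p$, and use the same letter in every space. Let $C\subset E$ be nonempty, closed and convex, and let $G:C\times C\to\mathbb R$ satisfy the usual conditions:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{s\downarrow0}G(sz+(1-s)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

The *equilibrium problem* [2] asks for $z\in C$ with $G(z,y)\ge0$ for all $y\in C$. Its solution set is $EP(G)$. The *resolvent* $Res_Gx$ is the point $w\in C$ such that
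$$G(w,y)\ge\langle Jx-Jw,y-w\rangle,\quad\forall y\in C.\tag{1.1}$$

Given bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$, the *split equality* problem asks for $z\in EP(G_1)$ and $z'\in EP(G_2)$ with $Az=Bz'$. Mewomo and Ogbuisi [12] proposed an algorithm for finite families of such problems with additional fixed point constraints. With one bifunction in each space, identity mappings and a constant step $t$, it reads
$$\begin{cases}u_n=Res_{G_1}J^{-1}[Jx_n-tA^*J(Ax_n-By_n)],\\ v_n=Res_{G_2}J^{-1}[Jy_n+tB^*J(Ax_n-By_n)],\\ Jx_{n+1}=\alpha_{n+1}Ju+(1-\alpha_{n+1})Ju_n,\\ Jy_{n+1}=\alpha_{n+1}Jv+(1-\alpha_{n+1})Jv_n.\end{cases}\tag{1.2}$$
We have shifted the index of the weights by one. Without the coupling we obtain
$$u_n=Res_Gx_n,\qquad Jx_{n+1}=\alpha_{n+1}Ju+(1-\alpha_{n+1})Ju_n,\tag{1.3}$$
a scheme which for $p=2$ goes back to Kohsaka and Takahashi [8].

The main theorem of [12] asserts strong convergence for solvable problems when $t$ is small enough, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The experiments there are run in Hilbert spaces, with the stated weights $2/(n+2)$. In that setting much more than convergence is known.

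**Theorem 1.1** (Sabach and Shtern [16]; see also [5]). *Let $U$ be a nonexpansive self-mapping of a normed space with a fixed point $z$, and let $x_{n+1}=\frac2{n+2}u+\frac n{n+2}Ux_n$. Then, with an absolute constant $K$,*
$$\|x_n-Ux_n\|\le\frac{K\max\{\|x_0-z\|,\|u-z\|\}}{n+1}.$$

The order $1/n$ is optimal [6, 10]. In Hilbert spaces with $p=2$ and small $t$, both (1.2) and (1.3) are Halpern iterations of nonexpansive mappings. Weights of order $1/n$ were first admitted by Wittmann [17]. The earlier theorems of Halpern [7] and Lions [11] required the weights to vary slowly. Halpern's hypothesis for decreasing weights is essentially
$$\alpha_n\to0\quad\text{and}\quad\frac{\alpha_{n+\lfloor1/\alpha_n\rfloor}}{\alpha_n}\to1.\tag{H}$$

Outside Hilbert spaces the resolvent need not be nonexpansive. Pischke and Kohlenbach [13] obtained rates of metastability for Bregman iterations of Halpern type, but such rates do not control a prescribed iterate. Cai et al. [3] showed that certain optimistic methods on the simplex have arbitrarily slow last iterates. Those methods have no anchor. We know of no earlier sharp rate for (1.3) in a non-Hilbert space.

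We determine how far the convergence theorem of [12] can be strengthened to a rate. For given weights put
$$R_n(E)=\sup\|x_n-u_n\|.$$
The supremum is over all runs of (1.3), with any $C$ and $G$ as above, in which $x_0$, $u$ and some point of $EP(G)$ have norm at most one. For $p>2$ and nonincreasing weights in $(0,1)$ we prove the following.

1. $R_n(\ell_p)\to0$ if and only if (H) holds (Corollary 3.3). So Halpern's original hypothesis, which is superfluous for nonexpansive mappings, is here exactly what a uniform rate requires.
2. For $\alpha_n=\gamma(n+2)^{-a}$, $0<a\le1$, the exact order of $R_n(\ell_p)$ is $n^{-\min\{a,1-a\}/(p-1)}$ (Example 4.1). The order obtained at $a=1/2$ cannot be improved for all large $n$ by any nonincreasing sequence (Corollary 3.4).
3. For the coupled scheme (1.2) with $E_1=\ell_p$ and $E_2=E_3=\mathbb R$, no nonincreasing null sequence gives a uniform rate (Theorem 3.5).

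These statements concern uniform rates and are compatible with convergence on each fixed problem. We make no claim about nonmonotone weights, or about lower bounds when $p=2$.

The upper bound follows the classical idea of tracking a Tikhonov regularized solution [1, 7]; see [4] for a recent account. The main work is in the lower bounds. As in performance estimation [15], we prescribe a trajectory and then fit a monotone problem to it. The new ingredient is Lemma 2.4, which turns a slow drift into one large step at the cost of only a constant factor.

## 2. Preliminaries

The Bregman distance is
$$\Delta(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p.$$
It is a convex function of $Jx$ and satisfies
$$\langle Jx-Jz,y-z\rangle=\Delta(x,z)+\Delta(z,y)-\Delta(x,y).\tag{2.1}$$
By $p$-uniform convexity [18], there is $c_E>0$ such that
$$c_E\|x-y\|^p\le\Delta(x,y)\le\langle Jx-Jy,x-y\rangle.\tag{2.2}$$
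In $\ell_p$ and $L_p$, the mapping $J$ acts pointwise by $\sigma(s)=|s|^{p-2}s$. We write $a\lesssim b$ or $a=O(b)$ for inequalities up to a constant factor. Unless stated otherwise, that factor depends only on $p$.

**Lemma 2.1** (Reich and Sabach [14]). *Under (A1)–(A4), for every $x\in E$ exactly one $w\in C$ satisfies (1.1).*

Write $m\in\partial G(w)$ if $G(w,y)\ge\langle m,y-w\rangle$ for all $y\in C$. By (A2), $\partial G$ is monotone. Together with (2.1), this gives
$$\Delta(Res_Gx,z)\le\Delta(x,z),\quad\forall z\in EP(G).\tag{2.3}$$

The next lemma is a finite version of Krauss's representation of monotone operators [9].

**Lemma 2.2.** *Let finitely many pairs $(u_k,m_k)\in E\times E^*$ satisfy $\langle m_i-m_j,u_i-u_j\rangle\ge0$, and put $K=\max\|m_k\|$. Then there is $G:E\times E\to\mathbb R$, $K$-Lipschitz in each variable and satisfying (A1)–(A4), with $m_k\in\partial G(u_k)$ for all $k$.*

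*Proof.* With $\lambda$ ranging over probability vectors, put
$$g(x,y)=\max_\lambda\Big\{\sum_k\lambda_k\langle m_k,y-u_k\rangle-K\Big\|x-\sum_k\lambda_ku_k\Big\|\Big\}.$$
This function is concave in $x$, convex in $y$ and $K$-Lipschitz in each variable. Clearly $g(u_j,y)\ge\langle m_j,y-u_j\rangle$. Since $\langle m_k,u_j-u_k\rangle\le\langle m_j,u_j-u_k\rangle$, we also have $g(y,u_j)\le\langle m_j,u_j-y\rangle$. Take $G(x,y)=\frac12(g(x,y)-g(y,x))$. □

The following lemma uses the fact that $\sigma$ couples the first and third harmonics of a wave. This does not happen when $p=2$.

**Lemma 2.3.** *Let $p>2$. There are curves $X^1_t,X^2_t$ ($t\in\mathbb R$) in $L_p$ spaces, and Schwartz functions $K_1,K_2$, such that $\langle JX^i_t,X^i_s\rangle=K_i(t-s)$, the function $K_1$ is even, and*
$$K_1(0)-K_1(h)\gtrsim\min\{1,h^2\},\tag{2.4}$$
$$hK_1'(h)+K_2'(h)+K_2'(-h)=0.\tag{2.5}$$

*Proof.* Fix a smooth probability density $\phi$ supported in $[1,2]$, and put $f(h)=\int\cos(\omega h)\phi(\omega)\,d\omega$. All integrals in $\theta$ are over $[0,2\pi]$. Let $I_p=\int|\cos\theta|^pd\theta$.

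Define $X^1_t=\cos(\theta+\lambda\omega t)$, with $\lambda\in[1,3]$ and the measure $I_p^{-1}d\theta\,\phi(\omega)d\omega\,d\lambda/\lambda$. Then
$$K_1(h)=\int_1^3f(\lambda h)\frac{d\lambda}\lambda,\qquad hK_1'(h)=f(3h)-f(h).$$
This is an even Schwartz function with $K_1(0)>0$, $K_1''(0)<0$, and $K_1(h)<K_1(0)$ for $h\ne0$. Hence (2.4) holds.

Next let $\psi(\theta)=\cos\theta+b\sin3\theta$ and $\beta(b)=\int\sigma(\psi(\theta))\sin\theta\,d\theta$. We have $\beta(0)=0$. Integration by parts and $I_{p+2}=\frac{p+1}{p+2}I_p$ give
$$\beta'(0)=3\int\sigma(\cos\theta)\cos3\theta\,d\theta=3(4I_{p+2}-3I_p)=3\,\frac{p-2}{p+2}\,I_p>0.$$
Fix $b$ with $\beta=\beta(b)>0$, and put $g(h)=\int\psi(\theta-h)\sigma(\psi(\theta))\,d\theta$. This trigonometric polynomial has only the frequencies $1$ and $3$. Its coefficient of $\sin h$ is $\beta$, and $g'(0)=-\int\psi'\sigma(\psi)\,d\theta=0$. Therefore
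$$g'(h)+g'(-h)=2\beta(\cos h-\cos3h).$$

Define $X^2_t=\psi(\theta+\omega t)$, with the measure $d\theta\,\phi(\omega)d\omega/(2\beta\omega)$. Then $K_2(h)=\int g(\omega h)\phi(\omega)(2\beta\omega)^{-1}d\omega$ is a Schwartz function, and $K_2'(h)+K_2'(-h)=f(h)-f(3h)$. This proves (2.5). □

We now run along these curves at increasing speed. Identity (2.5) cancels the leading loss of monotonicity caused by the acceleration. A summable damping absorbs the rest.

**Lemma 2.4.** *Let $p>2$. There is $c_1=c_1(p)>0$ with the following property. For every integer $L\ge1$ and all $a_1,\dots,a_L\in[0,1/L]$, there are $w_0=0,w_1,\dots,w_L\in\ell_p$ such that, with $\mu_0=0$ and $\mu_k=(1-a_k)Jw_{k-1}-Jw_k$,*
$$\langle\mu_i-\mu_j,w_i-w_j\rangle\ge-\frac{(i-j)^2}{L^3},\quad0\le i,j\le L,\tag{2.6}$$
$$\|w_L-(1-a_L)^{q-1}w_{L-1}\|\ge c_1.\tag{2.7}$$
*In particular, $\langle\mu_k,w_k\rangle\ge-1/L$.*

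*Proof.* For bounded $L$, take $w_k=0$ for $k<L$ and $\|w_L\|=L^{-3/p}$. So we may assume that $L$ is large.

It suffices to find the vectors in an $L_p$ space, with the right side of (2.6) multiplied by a constant depending on $p$. Indeed, after enlarging that constant the inequalities with $i\ne j$ are strict. We can then approximate by simple functions on a common partition, identify these with vectors of $\ell_p$, and rescale.

**Step 1: the curve and its speed.** Let $\Lambda\ge10$ be a large constant, to be fixed in terms of $p$. Until it is fixed, implied constants do not depend on it. Assume $T:=L^{1/4}\ge4\Lambda$. On $[\Lambda/2,T-\Lambda]$ define
$$\ell(t)=\frac{t(T-t)}T,\quad\kappa=\frac2\ell,\quad\rho=\ell^{-3/2},\quad r(t)=\exp\Big(-\int_\Lambda^t\rho\Big),\quad V(t)=\frac{t^4}{L\,\ell(t)^2\,r(t)^{p-2}}.$$
We have $\frac12\min\{t,T-t\}\le\ell\le\min\{t,T-t\}$ and $|\ell'|,|\ell''|\le1$. Hence the integral of $\rho$ over the whole interval is $O(\Lambda^{-1/2})$, and $\frac12\le r\le2$ for large $\Lambda$. For a fixed exponent $\gamma$, the derivatives of $\ell^\gamma$ of orders one to four are $O(\ell^{\gamma-1})$. Moreover,
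$$\frac{V'}V=\kappa+(p-2)\rho,\qquad V\lesssim\ell^{-2},\qquad t^2\lesssim LV(t)\lesssim t^4.\tag{2.8}$$
In particular $V$ is increasing, and $V\le1$ for large $\Lambda$.

In the $p$-direct sum of the two spaces of Lemma 2.3, put $W(t)=r(t)\big(X^1_t,\kappa(t)^{1/p}X^2_t\big)$. Then
$$\Gamma(s,t):=\langle JW(t),W(s)\rangle=r(s)r(t)^{p-1}\big[K_1(t-s)+\kappa(s)^{1/p}\kappa(t)^{1/q}K_2(t-s)\big].$$
Define
$$F(s,t)=\langle JW(t-V(t))-JW(t),W(s)\rangle=-V(t)\int_0^1\partial_2\Gamma(s,t-\lambda V(t))\,d\lambda.\tag{2.9}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ which vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Put $\widetilde W(t)=\chi(t-\Lambda)^4W(t)$, and define $\widetilde F$ from $\widetilde W$ as in (2.9). Then $\widetilde F(s,t)=F(s,t)$ for $s,t\ge\Lambda+3$. The functions $\chi^4$ and $\chi^{4(p-1)}$ have bounded derivatives up to order four, and $K_1,K_2$ are Schwartz functions. So (2.8) and (2.9) give, for every partial derivative $\partial$ of order $0$, $1$ or $2$,
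$$|\partial\widetilde F(s,t)|\lesssim V(t)(1+|t-s|)^{-16},\qquad s,t\in[\Lambda,T-\Lambda].\tag{2.10}$$

**Step 2: a local expansion.** Fix $t\in[\Lambda,T-\Lambda]$. In this step $\ell,\kappa,\rho,r,V$ without an argument denote the values at $t$. Let $x,y\in[-\ell^{1/8},0]$. We write $\approx$ when two functions of $(x,y)$ differ by $O(\ell^{-7/4})$ in the $C^3$ norm on this square. Taylor's formula and the derivative bounds of Step 1 give
$$\frac{r(t+x)r(t+y)^{p-1}}{r^p}\approx1-\rho x-(p-1)\rho y,\qquad\kappa(t+x)^{1/p}\kappa(t+y)^{1/q}\approx\kappa,$$
$$\frac{V(t+y)}V\approx1+(\kappa+(p-2)\rho)y.$$
The largest remainder is the last one, of order $\ell^{-2}(\ell^{1/8})^2$. Consequently,
$$r^{-p}\,\Gamma(t+x,t+y)\approx(1-\rho x-(p-1)\rho y)K_1(y-x)+\kappa K_2(y-x).$$

The derivatives of $\Gamma$ up to order four are bounded, and $V,V',V''$ are $O(\ell^{-2})$ on the range considered. So the integral in (2.9) differs from $\partial_2\Gamma$ by $O(\ell^{-2})$ in the $C^2$ norm. Multiplying out, we obtain
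$$\frac{F(t+x,t+y)}{Vr^p}=P(x,y)+\mathcal E(x,y),\qquad\|\mathcal E\|_{C^2}\lesssim\ell^{-7/4},$$
where
$$P(x,y)=(p-1)\rho K_1(y-x)-[1+\kappa y-\rho(x+y)]K_1'(y-x)-\kappa K_2'(y-x).$$
Since $K_1'$ is odd, (2.5) gives
$$P(x,y)+P(y,x)=2(p-1)\rho K_1(y-x).$$
The bounds on $\mathcal E$ and $\partial_1\partial_2\mathcal E$ give
$$|\mathcal E(x,x)+\mathcal E(0,0)-\mathcal E(x,0)-\mathcal E(0,x)|\lesssim\ell^{-7/4}\min\{1,x^2\}.$$
Now $\rho=\ell^{-3/2}$ and $\ell\ge\Lambda/2$. For large $\Lambda$ we conclude from (2.4) that
$$F(t,t)\gtrsim V\ell^{-3/2},\tag{2.11}$$
and, whenever $0\le t-s\le\ell^{1/8}$,
$$F(s,s)+F(t,t)-F(s,t)-F(t,s)\gtrsim V\ell^{-3/2}\min\{1,(t-s)^2\}.\tag{2.12}$$

**Step 3: the vectors.** Put $\tau_L=T-\Lambda$ and $\tau_{k-1}=\tau_k-V(\tau_k)$. Stop at the first index $k_0$ with $\tau_{k_0}\le\Lambda+1$; then $\tau_{k_0}\ge\Lambda$. Since $V$ is increasing, (2.8) gives
$$L-k_0\le\int_\Lambda^{T-\Lambda}\frac{dt}{V(t)}\lesssim\frac L\Lambda.$$
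Thus $k_0\ge0$ for large $\Lambda$. Let $\pi_k=\prod_{i\le k}(1-a_i)\in[\frac14,1]$, and define
$$w_k=\pi_k^{q-1}\widetilde W(\tau_k)\quad(k\ge k_0),\qquad w_k=0\quad(k<k_0).$$
Then $w_k=0$ and $\mu_k=0$ for $k\le k_0$. So it is enough to prove (2.6) for $k_0\le i<j\le L$.

Put $s=\tau_i$, $t=\tau_j$, $h=t-s$, $\varepsilon=(j-i)/L$ and $\vartheta=\pi_i/\pi_j\in[1,4]$. Then $0\le\vartheta^{q-1}-1\le\vartheta-1\le4\varepsilon$. We have $\langle\mu_i-\mu_j,w_i-w_j\rangle=\pi_j^qD_\vartheta$, where
$$D_\vartheta=\vartheta^q\widetilde F(s,s)+\widetilde F(t,t)-\vartheta^{q-1}\widetilde F(s,t)-\vartheta\widetilde F(t,s).$$
The difference $D_\vartheta-D_1$ equals
$$(\vartheta^{q-1}-1)[\widetilde F(s,s)-\widetilde F(s,t)]+(\vartheta-1)[\widetilde F(s,s)-\widetilde F(t,s)]+(\vartheta^{q-1}-1)(\vartheta-1)\widetilde F(s,s).$$
Hence, by (2.10),
$$|D_\vartheta-D_1|\lesssim V(t)(\varepsilon h+\varepsilon^2).\tag{2.13}$$
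Write $\ell=\ell(t)$. There are four cases.

*Case 1: $s\ge\Lambda+3$ and $h\le\ell^{1/8}$.* Here $h\ge(j-i)V(s)$ and $s\ge t/2\ge\ell/2$. So (2.8) gives $\varepsilon\lesssim h\ell^{-2}$. The right side of (2.13) is therefore $O(V(t)\ell^{-7/4}\min\{1,h^2\})$. By (2.12), $D_\vartheta\ge0$ for large $\Lambda$.

*Case 2: $s\ge\Lambda+3$ and $h>\ell^{1/8}$.* By (2.10), the two off-diagonal terms of $D_\vartheta$ are $O(V(t)\ell^{-2})$. By (2.11), applied at $s$ and at $t$, again $D_\vartheta\ge0$ for large $\Lambda$.

We now fix $\Lambda$ and allow constants to depend on it. Note that $V\lesssim1/L$ on $[\Lambda,\Lambda+5]$.

*Case 3: $s<\Lambda+3$ and $t\le\Lambda+4$.* Here $h\lesssim\varepsilon$, and the bound (2.10) on the mixed derivative gives $|D_1|\lesssim h^2/L$. By (2.13), $|D_\vartheta|\lesssim\varepsilon^2/L$.

*Case 4: $s<\Lambda+3$ and $t>\Lambda+4$.* The interval $[\Lambda+3,\Lambda+4]$ is crossed in steps of length $O(1/L)$, so $\varepsilon\gtrsim1$. We have $\widetilde F(t,t)\ge0$ by (2.11). The other three terms of $D_\vartheta$ are $O(1/L)$ by (2.10), since $V(t)\lesssim t^4/L\lesssim(1+h)^4/L$. Hence $-D_\vartheta\lesssim\varepsilon^2/L$.

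This proves (2.6) up to a constant factor.

**Step 4: the last step.** Let $t=\tau_L$ and $s=\tau_{L-1}$. Then $t-s=V(T-\Lambda)\gtrsim1$, because $\ell(T-\Lambda)\le\Lambda$. The vector in (2.7) is $\pi_L^{q-1}(W(t)-W(s))$. Since $X^1_s$ and $X^1_t$ have the same norm,
$$\|r(t)X^1_t-r(s)X^1_s\|\ge\tfrac12r(t)\|X^1_t-X^1_s\|\gtrsim\langle JX^1_t,X^1_t-X^1_s\rangle=K_1(0)-K_1(t-s)\gtrsim1.$$
This proves (2.7). □

## 3. Main Results

Throughout this section, $\{\alpha_n\}_{n\ge1}$ is a nonincreasing sequence in $(0,1)$.

**Theorem 3.1.** *Let $E$ be $p$-uniformly convex and uniformly smooth. There is a constant $K$, depending only on $p$ and $c_E$, such that for all integers $1\le L\le n$,*
$$R_n(E)^{p-1}\le K\Big(\alpha_n+e^{-L\alpha_n/2}+\sum_{j=0}^{L-1}(\alpha_{n-j}-\alpha_n)e^{-j\alpha_n/2}\Big).\tag{3.1}$$

*Proof.* In this proof constants may depend on $c_E$. Let $z^*\in EP(G)$ with $\|z^*\|\le1$. Put $\lambda=\alpha_n$ and $z=Res_{G/\lambda}u$, so that $\lambda(Ju-Jz)\in\partial G(z)$. By (2.3), convexity and induction, the numbers $\Delta(x_k,z^*)$, $\Delta(u_k,z^*)$ and $\Delta(z,z^*)$ are at most $2$. So $x_k$, $u_k$ and $z$ have norm $O(1)$.

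Since $Jx_k-Ju_k\in\partial G(u_k)$, monotonicity gives, for $1\le k\le n$,
$$\langle Ju_k-Jz,u_k-z\rangle\le(1-\alpha_k)\langle Ju_{k-1}-Jz,u_k-z\rangle+(\alpha_k-\lambda)\langle Ju-Jz,u_k-z\rangle.$$
Let $d_k=\Delta(u_k,z)$. By (2.1), the left side equals $d_k+\Delta(z,u_k)$, and the first pairing on the right is at most $d_{k-1}+\Delta(z,u_k)$. Using (2.2), we get a constant $K'$ with
$$d_k\le(1-\alpha_k)d_{k-1}+K'(\alpha_k-\lambda)d_k^{1/p}.$$

For nonnegative numbers, $d\le a+bd^{1/p}$ implies $d^{1/q}\le a^{1/q}+b$. This is clear if $d\le a$, and otherwise we divide by $d^{1/p}$. As $q\le2$ and $\alpha_k\ge\lambda$, it follows that
$$d_k^{1/q}\le e^{-\lambda/2}d_{k-1}^{1/q}+K'(\alpha_k-\lambda).$$
Iterating from $d_{n-L}=O(1)$, we bound both $d_{n-1}^{1/q}$ and $d_n^{1/q}$ by a constant multiple of the bracket in (3.1). Finally, (2.2) gives
$$\|u_k-z\|^{p-1}\lesssim d_k^{1/q},\qquad\|x_n-u_{n-1}\|^{p-1}\lesssim\|Jx_n-Ju_{n-1}\|\lesssim\alpha_n.$$
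The triangle inequality through $u_{n-1}$ and $z$ completes the proof. □

**Theorem 3.2.** *Let $p>2$. Then $R_n(\ell_p)^{p-1}\ge\alpha_n$ for all $n\ge1$. Moreover, there is $c_0=c_0(p)>0$ such that, for all integers $n\ge1$ and $L\ge4$ with $L\alpha_n\le1$,*
$$R_{n+2L}(\ell_p)^{p-1}\ge c_0L(\alpha_n-\alpha_{n+L}).\tag{3.2}$$

*Proof.* For the first assertion take $C=\{0\}$ and $\|u\|=1$.

For (3.2), we prescribe $u$, $z$ and $u_0,\dots,u_{n+2L}$. We put $\alpha_0=1$ and $x_0=u$, define $x_k$ by the second formula in (1.3), and set $m_k=Jx_k-Ju_k$. Suppose that the pairs $(u_k,m_k)$ and $(z,0)$ form a monotone set. Then Lemma 2.2 yields $G$ with $u_k=Res_Gx_k$ and $z\in EP(G)$. Multiplying all the points by a positive number preserves this situation.

Let $D=\alpha_n-\alpha_{n+L}$. We may assume $0<LD\le1$. Put $\nu_k=0$ for $k\le n$, and
$$\nu_{k+1}=\Big(1-\frac2L\Big)\nu_k+\begin{cases}\alpha_k-\alpha_{k+1},&n\le k<n+L,\\0,&n+L\le k<n+2L.\end{cases}$$
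Then $0\le\nu_k\le D$. Since $(1-2/L)^{2L}\ge2^{-8}$, we also have $\nu_k\ge2^{-8}D$ for $n+L\le k\le n+2L$. Let $\zeta_k=\sum_{i\le k}\nu_i\le2LD$ and $b_k=-\zeta_k^{q-1}\in[-2,0]$.

Apply Lemma 2.4 with $a_k=\alpha_{n+L+k}$, and extend $w_k,\mu_k$ by zero to $k<0$. In $\ell_p=\mathbb R\oplus_p\ell_p$ take
$$u=(1,0),\qquad z=(-3,0),\qquad u_k=(b_k,\delta w_{k-n-L}),$$
with $\delta>0$ to be chosen. Then
$$m_k=(\xi_k,\delta^{p-1}\mu_{k-n-L}),\qquad\xi_k=\alpha_k(1+\zeta_{k-1})+\nu_k.$$

Both $\xi_k$ and $b_k$ are nonincreasing. Indeed,
$$\xi_k-\xi_{k+1}=(\alpha_k-\alpha_{k+1})(1+\zeta_{k-1})-\alpha_{k+1}\nu_k+\nu_k-\nu_{k+1}\ge\Big(\frac2L-\alpha_{k+1}\Big)\nu_k\ge\frac{\nu_k}L,$$
and, since $q<2$,
$$b_k-b_{k+1}\ge(q-1)(2LD)^{q-2}\nu_{k+1}.$$
Write $k'=\max\{k,n+L\}$. Summing these inequalities, we find $c=c(p)\in(0,2^{-8}]$ such that
$$(\xi_i-\xi_j)(b_i-b_j)\ge c(LD)^q\frac{(i'-j')^2}{L^3}\quad\text{for all }i,j.$$
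Choose $\delta^p=c(LD)^q$. By (2.6), the pairs $(u_k,m_k)$ form a monotone set.

It remains to compare them with $(z,0)$. For $k\le n+L$ we have $\langle m_k,u_k-z\rangle=\xi_k(b_k+3)\ge0$. For larger $k$,
$$\langle m_k,u_k-z\rangle\ge\nu_k-\delta^p/L\ge2^{-8}D-cD\ge0.$$
By (2.7), $\|x_{n+2L}-u_{n+2L}\|\ge c_1\delta$, and $\delta^{p-1}=c^{1/q}LD$. Dividing all points by $3$ gives (3.2). □

**Corollary 3.3.** *Let $p>2$. For nonincreasing weights in $(0,1)$, the following are equivalent:*

*(i) $R_n(E)\to0$ for every $p$-uniformly convex and uniformly smooth space $E$;*

*(ii) $R_n(\ell_p)\to0$;*

*(iii) condition (H) holds.*

*Proof.* Clearly (i) implies (ii). If (ii) holds, then $\alpha_n\to0$ by Theorem 3.2, and (3.2) with $L=\lfloor1/\alpha_n\rfloor$ gives (H).

Assume (H). Let $n_1=1$ and $n_{i+1}=n_i+\lfloor1/\alpha_{n_i}\rfloor$, so that $\alpha_{n_{i+1}}/\alpha_{n_i}\to1$. Fix an integer $M\ge1$. For $n_i\le n<n_{i+1}$ with $i>M$, take $L=n-n_{i-M}$. Then $\alpha_{n-L}/\alpha_n\to1$ and $L\ge M/(2\alpha_{n-L})$. The sum in (3.1) is $O((\alpha_{n-L}-\alpha_n)/\alpha_n)$, which tends to zero. Hence $\limsup R_n(E)^{p-1}\le Ke^{-M/4}$. Let $M\to\infty$. □

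**Corollary 3.4.** *Let $p>2$. There is $c=c(p)>0$ such that every nonincreasing sequence of weights in $(0,1)$ satisfies*
$$\limsup_{n\to\infty}n^{1/(2p-2)}R_n(\ell_p)\ge c.$$

*Proof.* Let $\eta=\min\{1/4,c_0/16\}$, and suppose that $R_n(\ell_p)^{p-1}\le\eta n^{-1/2}$ for all large $n$. Then $\alpha_n\le\eta n^{-1/2}$. So $L=\lfloor1/\alpha_n\rfloor$ satisfies $L\ge\max\{4,\sqrt n\}$ and $L\alpha_n\ge\frac12$. By (3.2) and $\sqrt{n+L}\le2L$,
$$\frac{\alpha_{n+L}}{\alpha_n}\ge1-\frac{2\eta}{c_0\sqrt{n+L}}\ge1-\frac L{4(n+L)}\ge\Big(\frac n{n+L}\Big)^{1/4}.$$
Thus $n^{1/4}\alpha_n$ is nondecreasing along an infinite sequence of indices. This contradicts $\alpha_n\le\eta n^{-1/2}$. □

In Theorem 3.2 the large step is driven by the variation of the weights. In (1.2), the explicit coupling step can drive it even when the weights hardly vary.

**Theorem 3.5.** *Let $p>2$, $E_1=\ell_p$ and $E_2=E_3=\mathbb R$. Let $A$ be the first coordinate functional and $B$ the identity. Fix $t>0$ and a nonincreasing null sequence $\{\alpha_n\}\subset(0,1)$. Then there is $c>0$ such that, for infinitely many $n$, some run of (1.2) satisfies*
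$$\|x_n-u_n\|\ge c.$$
*In each of these runs $G_1,G_2$ satisfy (A1)–(A4), the split equality problem has a solution $(z,z')$, and $u,v,x_0,y_0,z,z'$ have norm at most one.*

*Proof.* **Case 1.** Suppose that (H) fails. With $L=\lfloor1/\alpha_n\rfloor$, the right side of (3.2) is bounded below along a subsequence. Place the corresponding monotone sets on the coordinates after the first, and apply Lemma 2.2. Take $G_2=0$ on the set $\{0\}$, and $v=y_0=0$. Then $Az=0$ and the coupling terms vanish along the prescribed trajectory. The assertion follows.

**Case 2.** Suppose that (H) holds. Constants may now depend on $p$, $t$ and $\alpha_1$. For large $n_0$, put $L=\lfloor1/\alpha_{n_0}\rfloor$ and $n=n_0+L$. Then $L\alpha_n\ge\frac12$. Let $Y=L^{-1/p}$. Take $G_2=0$ on the set $\{-Y\}$, and $v=y_0=-Y$. Then $y_k=v_k=-Y$ for all $k$.

Apply Lemma 2.4 with $a_k=\alpha_{n_0+k}$, again extending by zero to negative indices. With $\eta\in(0,\frac12]$ and $\delta\in(0,1]$ to be chosen, define in $\mathbb R\oplus_p\mathbb R\oplus_p\ell_p$
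$$x_0=u=(0,1,0),\qquad u_k=(b_k,0,\delta w_{k-n_0}),\qquad b_k=(-1)^k\eta Ye^{(k-n)/L},\qquad0\le k\le n.$$
Put $\alpha_0=1$ and define $x_k$ by the third line of (1.2). Then $Ax_k=-\lambda_kb_k$, where $\lambda_k=(1-\alpha_k)^{q-1}e^{-1/L}\in[0,1]$ is nondecreasing. We must arrange that $\partial G_1(u_k)$ contains
$$m_k:=Jx_k-tA^*\sigma(Ax_k+Y)-Ju_k=(\xi_k,\alpha_k,\delta^{p-1}\mu_{k-n_0}).$$
Here
$$\xi_k=\Psi(\lambda_kb_k)-\sigma(b_k),\qquad\Psi(x)=-t\sigma(Y-x)-\sigma(x).$$
For $|x|\le\eta Y$ we have
$$\Psi'(x)\ge(p-1)(2^{2-p}t-\eta^{p-2})Y^{p-2},\qquad\sigma'(x)\le(p-1)\eta^{p-2}Y^{p-2}.$$

Let $i<j$. Then $|b_i|<|b_j|$ and $\lambda_i\le\lambda_j$. Checking equal and opposite signs separately, we find
$$\frac{\lambda_jb_j-\lambda_ib_i}{b_j-b_i}\ge\frac{\lambda_j}2\ge\frac{(1-\alpha_1)^{q-1}}{2e}.$$
So we can fix a small $\eta$, independent of $n_0$, such that
$$(\xi_i-\xi_j)(b_i-b_j)\gtrsim Y^{p-2}(|b_j|-|b_i|)^2\gtrsim\frac{(i'-j')^2}{L^3},$$
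where now $k'=\max\{k,n_0\}$. By (2.6), the pairs $(u_k,m_k)$ form a monotone set for some $\delta>0$ independent of $n_0$.

Let $z=(-Y,-M,0)$ and $z'=-Y$, so that $Az=Bz'$. Since $|\xi_k|\lesssim Y^{p-1}$,
$$\langle m_k,u_k-z\rangle\ge M\alpha_n-2Y|\xi_k|-\frac1L\ge\frac M{2L}-O\Big(\frac1L\Big).$$
This is nonnegative for a large constant $M$. Lemma 2.2 now provides $G_1$ with $z\in EP(G_1)$ for which the prescribed points are the iterates of (1.2). By (2.7), $\|x_n-u_n\|\ge c_1\delta$. The construction is homogeneous, so we may divide all points by $M+1$. □

## 4. Examples

In this section $p>2$. We apply the estimates to three choices of weights.

**Example 4.1.** Let $\alpha_n=\gamma(n+2)^{-a}$, with $0<a\le1$ and $0<\gamma<3^a$. Then, with constants depending on $p$, $a$ and $\gamma$,
$$R_n(\ell_p)\asymp n^{-\min\{a,1-a\}/(p-1)}.\tag{4.1}$$

For the upper bound, take $L=\lceil n/2\rceil$ in (3.1). For $j<L$ we have $\alpha_{n-j}-\alpha_n\lesssim j\alpha_n/n$. So the bracket in (3.1) is $O(\alpha_n+1/(n\alpha_n))$. This part holds in every $p$-uniformly convex and uniformly smooth space, with a constant that also depends on $c_E$.

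For the lower bound, let $n$ be large and $L=\lfloor\min\{\frac14,\frac1{2\gamma}\}n^a\rfloor$. Then $n-2L\ge n/2$ and $L\alpha_{n-2L}\le1$. By (3.2),
$$R_n(\ell_p)^{p-1}\gtrsim L^2n^{-a-1}\gtrsim n^{a-1}.$$
Together with $R_n(\ell_p)^{p-1}\ge\alpha_n$, this proves (4.1). The choice $a=1/2$ attains the order in Corollary 3.4.

**Example 4.2.** Let $\alpha_n=2/(n+2)$. By (4.1), $R_n(\ell_p)$ is bounded away from zero, in contrast with Theorem 1.1. Even constants depending on the problem do not restore a rate. More precisely, *for every positive null sequence $\{\varepsilon_n\}$, there is one solvable equilibrium problem in $\ell_p$ and a run of (1.3) with $\|x_n-u_n\|\ge\varepsilon_n$ for infinitely many $n$.*

To see this, note that for each large $n$ the proof of (3.2) gives a problem on the whole of $\ell_p$ whose residual at time $n$ is at least a fixed $c>0$. Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le c2^{-j}$, and scale the problem for $n_j$ by $2^{-j}$. By the first paragraph of the proof of Theorem 3.1, all its iterates are $O(2^{-j})$. By Lemma 2.2, its bifunction $G_j$ has Lipschitz constant $O(2^{-j(p-1)})$.

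On $(\bigoplus_j\ell_p)_p\cong\ell_p$, put $G(x,y)=\sum_jG_j(x^j,y^j)$. This bifunction satisfies (A1)–(A4), and the solutions in the blocks combine to a solution. Summing (1.1) over the blocks shows that their runs combine to a run of (1.3) for $G$. Its residual at time $n_j$ is at least $c2^{-j}\ge\varepsilon_{n_j}$.

**Example 4.3.** Suppose that the stopping time $n\ge2$ is known in advance, and take the constant weights $\alpha_k=2n^{-1}\log n$. Then (3.1) with $L=n$ gives
$$R_n(\ell_p)\lesssim\Big(\frac{\log n}n\Big)^{1/(p-1)}.$$
Up to the logarithm, this is the square of the best order that one nonincreasing sequence can guarantee for all large $n$ (Corollary 3.4). In Hilbert spaces with $p=2$ there is no such gap, since the single sequence of Theorem 1.1 has the optimal order at every $n$.
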